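# How far beyond the golden ratio? An exact finite-dimensional criterion and a sharp Hilbert-space gap condition for averaged relaxed CQ algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmad, Kumam and Seangwattana studied a relaxed CQ algorithm with anchor weights $\beta_n$ and the averaging step $v_n=(1-\xi)u_n+\xi v_{n-1}$, used at every iteration or at every other one. They obtained strong convergence to the minimum-norm solution for each constant $\xi\in[0,1)$. We ask which sequences $\xi_n\in[0,1]$ can replace the constant. In finite dimensions we give a necessary and sufficient condition for convergence on all consistent problems, from all initial points and for all choices of subgradients. It involves the smaller of two consecutive weights $1-\xi_n$, and one planar problem defeats every sequence that violates it. For alternating weights, a single constraint and nonincreasing $\beta_n$, the condition remains exact in Hilbert spaces, but in general it does not. Suppose that pairs of consecutive weights bounded away from zero occur with gaps $L$, and that $\beta_n$ is nonincreasing. Together with a necessary divergence condition, $L\beta_n\to0$ suffices in finite dimensions and $L^2\beta_n\to0$ suffices in Hilbert spaces. When $n\beta_n$ is also nondecreasing, an example in $\ell^2$ shows that no positive constant bound on $L^2\beta_n$ ensures even weak convergence.

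**Keywords:** Split feasibility problem; golden ratio algorithm; subgradient projection; minimum-norm solution; counterexample

**AMS 2020 Classification:** 47J25; 65K15; 90C25

## 1 Introduction

Consider a bounded linear operator $\mathcal B:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces and convex functions $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$. The split feasibility problem of Censor and Elfving [1], for $\mathcal C=\{c\le0\}$ and $\mathcal Q=\{q\le0\}$, asks for a point of

$$\Omega=\{u\in\mathcal C:\mathcal Bu\in\mathcal Q\}.\tag{1}$$

Byrne's CQ algorithm [2] projects onto both sets. Yang [3] replaced them by the half-spaces

$$\mathcal C_n=\{x:c(u_n)+\langle\phi_n,x-u_n\rangle\le0\},\qquad \mathcal Q_n=\{y:q(\mathcal Bu_n)+\langle\psi_n,y-\mathcal Bu_n\rangle\le0\},\tag{2}$$

where $\phi_n\in\partial c(u_n)$ and $\psi_n\in\partial q(\mathcal Bu_n)$ are arbitrary.

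In his golden ratio algorithm for variational inequalities, Malitsky [4] takes each step from the average

$$v_n=(1-\xi)u_n+\xi v_{n-1},\qquad \xi=(\sqrt5-1)/2.\tag{3}$$

Alacaoglu, Böhm and Malitsky [5] enlarged the admissible range of $\xi$ for that method, and Soe, Tam and Vetrivel [6] showed that the sharp range is $1/3<\xi<1$. Zhang and Chu [7] applied (3) at odd iterations only. Ahmad, Kumam and Seangwattana [8] combined both versions of (3) with the half-spaces (2), an extragradient step and a Halpern anchor [9]. Their Theorems 1 and 2 give strong convergence for every constant $\xi\in[0,1)$. Their multi-step inertial and conjugate gradient-like methods are perturbations of these two schemes.

Variable parameters are familiar in related settings, such as mean value iterations [10], anchored Krasnosel'skiĭ–Mann iterations [11], and viscosity iterations with vanishing resolvent parameters [12]. The algorithms of [8] have a feature that calls for a different analysis: the half-spaces are built at $u_n$, while the step starts from $v_n$. They may therefore contain $v_n$ even when $v_n$ is far from feasible.

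This leads us to ask how far the parameter region of [8] can be enlarged. We allow any sequence $\xi_n\in[0,1]$ and put

$$\lambda_n=1-\xi_{n+1},\qquad \alpha_n=\lambda_n\beta_n,\qquad \mu_n=\min\{\lambda_{n-1},\lambda_n\},$$

where $\beta_n\to0$ are the anchor weights. For a *block* of integers $J=\{i,\dots,j\}$, write

$$\lambda(J)=\sum_{n=i}^j\lambda_n,\qquad \alpha(J)=\sum_{n=i}^j\alpha_n,\qquad \mu(J)=\sum_{n=i+1}^j\mu_n .$$

We prove that every run on every consistent finite-dimensional problem converges to the minimum-norm solution if and only if

$$\sum_n\alpha_n=\infty\qquad\text{and}\qquad \lim_{i\to\infty}\ \sup_{J\subset[i,\infty)}\frac{\alpha(J)}{1+\mu(J)}=0.\tag{F}$$

In Hilbert spaces, (F) remains exact for alternating weights when there is a single constraint and $\beta_n$ is nonincreasing. For general weights it is not sufficient. We give a stronger sufficient condition and show that the gap condition it yields is sharp for anchor weights such as $\beta_n=(n+1)^{-p}$, $0<p\le1$. We do not obtain a necessary and sufficient condition for all weights in infinite dimensions.

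Section 2 collects preliminaries. Section 3 states the algorithm and proves convergence. Sections 4 and 5 contain the examples in $\mathbb R^2$ and $\ell^2$, and Section 6 concludes.

## 2 Preliminaries

The projection onto a nonempty closed convex set $S$ satisfies

$$\langle x-P_Sx,\,y-P_Sx\rangle\le0\qquad(y\in S).\tag{4}$$

We write $z^*=P_\Omega0$ and $R(x)=\max\{0,c(x),q(\mathcal Bx)\}$.

**Definition 1** Problem (1) is *regular* if $R(x_k)\to0$ implies $\operatorname{dist}(x_k,\Omega)\to0$ for every bounded sequence $\{x_k\}$.

This is a form of bounded regularity [13]. By compactness, it holds for consistent problems with $\dim\mathcal H_1<\infty$. It also holds under Slater's condition: if $\max\{c(\hat x),q(\mathcal B\hat x)\}=-\sigma<0$, then $(\sigma x+R(x)\hat x)/(\sigma+R(x))\in\Omega$ for all $x$.

**Definition 2** A *partition* is a sequence of consecutive blocks $J_1,J_2,\dots$ covering all large integers. Condition (H) holds if $\sum\alpha_n=\infty$ and some partition satisfies $\mu(J_k)>0$ and

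$$\alpha(J_k)\Big(\lambda(J_k)+\frac1{\mu(J_k)}\Big)\to0.\tag{H}$$

**Lemma 1** *(i) Under (F), some partition satisfies $\mu(J_k)\ge1$ and $\alpha(J_k)\to0$.*

*(ii) If $\sum\alpha_n=\infty$ and some partition satisfies $\alpha(J_k)\to0$ and $\alpha(J_k)/\mu(J_k)\to0$, then (F) holds. In particular, (H) implies (F).*

**Proof** (i) Condition (F) forces $\sum\mu_n=\infty$. As $\mu_n\le1$, we can form consecutive blocks with $1\le\mu(J_k)\le2$. Then (F) gives $\alpha(J_k)\to0$.

(ii) A block $J$ far enough out consists of whole blocks $J_k$, whose values $\mu(J_k)$ add up to at most $\mu(J)$, and at most two partial blocks. Hence $\alpha(J)\le o(1)(2+\mu(J))$. Finally, (H) implies $\alpha(J_k)\to0$, because $\lambda(J)+1/\mu(J)\ge\mu(J)+1/\mu(J)\ge2$. ∎

**Lemma 2** *Let $\{b_k\}$ be bounded below, and let $w_k\ge0$ with $\sum w_k=\infty$. Suppose that, for each large $k$, either $b_{k+1}\le\eta$ or $b_{k+1}\le b_k-w_k$. Then $b_k\le\eta$ for all large $k$.*

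**Proof** The second alternative cannot hold for all large $k$. Once $b_k\le\eta$, either alternative gives $b_{k+1}\le\eta$. ∎

## 3 The golden ratio-based algorithm with variable weights

**Assumption 1**

(A1) $\Omega\ne\varnothing$, and $c,q$ are convex and Lipschitz on bounded sets.

(A2) $\tau_1,\varepsilon,\rho>0$, $\rho\varepsilon<1$, $\xi_n\in[0,1]$, $\beta_n\in(0,1)$ and $\beta_n\to0$.

(A3) The perturbations satisfy $\|e_{i,n}\|/\beta_n\to0$ for $i=1,2$.

---

**Algorithm 1**

**Initialization:** Choose $u_1,v_0\in\mathcal H_1$. For $n\ge1$, perform the following steps.

**Step 1.** Compute $v_n=(1-\xi_n)u_n+\xi_nv_{n-1}$. Form (2) and put $g_n(x)=\frac12\operatorname{dist}(\mathcal Bx,\mathcal Q_n)^2$.

**Step 2.** Compute $h_n=P_{\mathcal C_n}(v_n-\rho\tau_n\nabla g_n(v_n)+e_{1,n})$.

**Step 3.** Compute $u_{n+1}=(1-\beta_n)P_{\mathcal C_n}(v_n-\rho\tau_n\nabla g_n(h_n)+e_{2,n})$ and

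$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\varepsilon\|v_n-h_n\|}{\|\nabla g_n(v_n)-\nabla g_n(h_n)\|}\Big\},$$

with $\tau_{n+1}=\tau_n$ if the denominator vanishes.

---

Assumption 1 is in force throughout. A *run* is a sequence produced by Algorithm 1 for some choice of initial points, subgradients and perturbations. The weights are *alternating* if $\xi_n=0$ for even $n$, that is, $\lambda_n=1$ for odd $n$.

**Remark 1** Constant weights give Algorithm 3 of [8]. Alternating weights that are constant at odd indices give Algorithm 6 of [8]. The hypotheses imposed there imply Assumption 1.

Put

$$m_n=P_{\mathcal C_n}(v_n-\rho\tau_n\nabla g_n(h_n)),\qquad t_n=\|v_n-h_n\|+\|h_n-m_n\|+\operatorname{dist}(\mathcal Bh_n,\mathcal Q_n).$$

Below, $K$ denotes a positive constant that depends on the run and may change from line to line.

**Lemma 3** *The sequences $\{u_n\},\{v_n\},\{m_n\},\{t_n\}$ are bounded. There is $\gamma>0$ such that, for large $n$ and uniformly for $z$ in bounded subsets of $\Omega$,*

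$$\|v_{n+1}-z\|^2\le\|v_n-z\|^2-\gamma\lambda_nt_n^2-2\alpha_n\langle v_n,v_n-z\rangle+o(1)\alpha_n,\tag{5}$$

$$\|u_{n+1}-m_n\|\le K\beta_n,\qquad\|v_{n+1}-v_n\|\le\lambda_nt_n+K\alpha_n,\tag{6}$$

$$R(v_n)\le K(t_n+t_{n-1}+\beta_{n-1}).\tag{7}$$

**Proof** We start with the usual extragradient estimate, as in [8, Lemmas 3 and 4]. Since $\nabla g_n$ is $\|\mathcal B\|^2$-Lipschitz, $s_n=\rho\tau_n$ decreases to a positive limit. So there is $\kappa<1$ such that $s_n\|\nabla g_n(v_n)-\nabla g_n(h_n)\|\le\kappa\|v_n-h_n\|$ for large $n$.

Let $z\in\Omega$, so that $z\in\mathcal C_n$ and $\mathcal Bz\in\mathcal Q_n$. Three applications of (4) give

$$\begin{aligned}
\|m_n-z\|^2&\le\|v_n-z\|^2-\|v_n-m_n\|^2-2s_n\langle\nabla g_n(h_n),m_n-z\rangle,\\
\langle\nabla g_n(h_n),h_n-z\rangle&\ge\operatorname{dist}(\mathcal Bh_n,\mathcal Q_n)^2,\\
\langle v_n-h_n-s_n\nabla g_n(h_n),m_n-h_n\rangle&\le(\kappa\|v_n-h_n\|+\|e_{1,n}\|)\,\|m_n-h_n\|.
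\end{aligned}$$

Expand $\|v_n-m_n\|^2$ about $h_n$ and use Young's inequality. For some $\gamma>0$ this yields

$$\|m_n-z\|^2\le\|v_n-z\|^2-2\gamma t_n^2+K\|e_{1,n}\|^2.\tag{8}$$

We have $u_{n+1}=(1-\beta_n)m_n+o(\beta_n)$ and $v_{n+1}=(1-\lambda_n)v_n+\lambda_nu_{n+1}$. Hence, for large $n$,

$$\|v_{n+1}-z^*\|\le(1-\alpha_n)\|v_n-z^*\|+\alpha_n(\|z^*\|+1).$$

Thus $\{v_n\}$ is bounded. By (8), so are the other three sequences, and (6) follows.

Let $\bar v_n=(1-\lambda_n)v_n+\lambda_nm_n$. Then $v_{n+1}=\bar v_n-\alpha_nm_n+o(1)\alpha_n$. Convexity and (8) give

$$\|v_{n+1}-z\|^2\le\|v_n-z\|^2-2\gamma\lambda_nt_n^2-2\alpha_n\langle m_n,\bar v_n-z\rangle+o(1)\alpha_n.$$

The inner product differs from $\langle v_n,v_n-z\rangle$ by at most $Kt_n$, and $2K\alpha_nt_n\le\gamma\lambda_nt_n^2+K^2\alpha_n\beta_n/\gamma$. This proves (5).

By (2), we have $c(u_n)\le\langle\phi_n,u_n-h_n\rangle$ and $q(\mathcal Bu_n)\le\langle\psi_n,\mathcal Bu_n-P_{\mathcal Q_n}\mathcal Bh_n\rangle$. With (A1), this gives $R(v_n)\le K(t_n+\|u_n-v_n\|)$. Finally,

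$$\|u_n-v_n\|=\xi_n\|u_n-v_{n-1}\|\le t_{n-1}+K\beta_{n-1},$$

which proves (7). ∎

Inequality (7) says that two consecutive steps cannot both be idle at an infeasible point. Put $E(J)=\sum_{n\in J}\lambda_nt_n^2$. Squaring (7), multiplying by $\mu_n$ and summing gives

$$\mu(J)\min_{n\in J}R(v_n)^2\le K\big(E(J)+\alpha(J)\big).\tag{9}$$

Also, by (5) with $z=z^*$ or $z=P_\Omega v_n$, both $x_n=\|v_n-z^*\|^2$ and $x_n=\operatorname{dist}(v_n,\Omega)^2$ satisfy

$$x_{n+1}\le x_n-\gamma\lambda_nt_n^2+K\alpha_n.\tag{10}$$

For a partition, we write $i_k=\min J_k$, $w_k=\alpha(J_k)$ and $E_k=E(J_k)$.

**Lemma 4** *Suppose that $\sum\alpha_n=\infty$ and that some partition satisfies $w_k\to0$ and*

$$\sum_{n\in J_k}\alpha_nR(v_n)^2\le o(1)\,(E_k+E_{k+1}+w_k).\tag{11}$$

*Then $u_n\to z^*$ and $v_n\to z^*$.*

**Proof** Fix $\eta>0$. There is $K_\eta$ such that

$$-\langle z^*,v_n-z^*\rangle\le\eta+K_\eta R(v_n)^2\quad\text{for all }n.$$

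Otherwise, boundedness and the weak lower semicontinuity of $R$ would give $x\in\Omega$ with $\langle z^*,x-z^*\rangle\le-\eta$, contrary to (4).

Let $A_k=\|v_{i_k}-z^*\|^2$. By (10), $\|v_n-z^*\|^2\ge A_{k+1}-Kw_k$ on $J_k$. Sum (5) over $J_k$ with $z=z^*$, using (11) and

$$\langle v_n,v_n-z^*\rangle=\|v_n-z^*\|^2+\langle z^*,v_n-z^*\rangle.$$

For large $k$ we obtain

$$A_{k+1}\le A_k-\tfrac\gamma2E_k+\tfrac\gamma2E_{k+1}-w_k(2A_{k+1}-3\eta).$$

Put $b_k=A_k-\frac\gamma2E_k$. By (10), $\gamma E_k\le A_k+Kw_k$, so $A_k/2-o(1)\le b_k\le A_k$. Hence either $b_{k+1}\le2\eta$ or $b_{k+1}\le b_k-\eta w_k$. Lemma 2 gives $\limsup A_k\le4\eta$.

Thus $A_k\to0$. Now (10) gives $v_n\to z^*$, and (8) and (6) give $u_n\to z^*$. ∎

**Theorem 1** *Every run converges strongly to $z^*$ in each of the following cases.*

*(a) Condition (F) holds and the problem is regular.*

*(b) Condition (H) holds.*

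*(c) Condition (F) holds, the weights are alternating, $\{\beta_n\}$ is nonincreasing, and there is a single constraint, that is, $q\equiv-1$.*

**Proof** We verify (11). In (a) and (c) we use the partition of Lemma 1(i).

(a) Let $x_n=\operatorname{dist}(v_n,\Omega)^2$ and fix $\eta>0$. By regularity, there is $\delta>0$ such that $x_n\ge\eta/2$ implies $R(v_n)\ge\delta$.

Suppose that $k$ is large and $x_{i_{k+1}}>\eta$. By (10), $x_n\ge\eta/2$ throughout $J_k$, so (9) gives $E_k\ge\delta^2/K-w_k$. Since $w_k\to0$, (10) then gives $x_{i_{k+1}}\le x_{i_k}-w_k$. Lemma 2 and (10) show that $x_n\to0$. Hence $R(v_n)\to0$, which implies (11).

(b) By (6) and the Cauchy–Schwarz inequality, the oscillation of $R(v_n)$ on $J_k$ is at most $K\big(\sqrt{\lambda(J_k)E_k}+w_k\big)$. Using (9) and $w_k\le\lambda(J_k)$, we get

$$\max_{n\in J_k}R(v_n)^2\le K\Big(\lambda(J_k)+\frac1{\mu(J_k)}\Big)(E_k+w_k).$$

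Multiplying by $w_k$ gives (11).

(c) If $c$ takes a negative value, Slater's condition holds and (a) applies. So assume $R=c\ge0$. We show that $c(v_n)$ cannot decrease unless the steps pay for it.

Let $n$ be large and even, so that $u_n=v_n$ and $\lambda_{n\pm1}=1$. Here $m_l=P_{\mathcal C_l}v_l$ for all $l$. Put $d=v_n-m_n$ and $d'=v_{n+1}-m_{n+1}$.

If $d'\ne0$, then $d'$ is a positive multiple of $\phi_{n+1}$, and $\langle\phi_{n+1},u_{n+1}-m_{n+1}\rangle=c(u_{n+1})\ge0$. So in all cases $\langle d',v_{n+1}-u_{n+1}\rangle\le\|d'\|^2$. Since $v_{n+1}-u_{n+1}=(1-\lambda_n)d+O(\beta_n)$ and $\beta_n\le\beta_{n-1}=\alpha_{n-1}$, it follows that

$$\langle d,d'\rangle\le\lambda_nt_n^2+2t_{n+1}^2+K\alpha_{n-1}.$$

Next, $c(v_n)\phi_n=\|\phi_n\|^2d$. The subgradient inequality therefore gives

$$c(v_{n+2})^2\ge c(v_n)^2+2\|\phi_n\|^2\langle d,v_{n+2}-v_n\rangle.$$

As $v_{n+2}-v_n=-\lambda_nd-d'+O(\alpha_{n-1})$, we obtain

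$$c(v_n)^2\le c(v_{n+2})^2+K\big(\lambda_nt_n^2+\lambda_{n+1}t_{n+1}^2+\alpha_{n-1}\big).\tag{12}$$

Now take any $n\in J_k$, and let $p$ minimize $c(v_p)$ over $J_{k+1}$. By (9), $c(v_p)^2\le KE_{k+1}+o(1)$. For odd $l$, (6) gives

$$|c(v_l)-c(v_{l+1})|^2\le K(\lambda_lt_l^2+\alpha_l).$$

So we may round $n$ and $p$ up to even integers and telescope (12) between them. This gives $c(v_n)^2\le K(E_k+E_{k+1})+o(1)$, uniformly on $J_k$. Since $w_k\to0$, (11) follows. ∎

**Remark 2** If the half-spaces were built at $v_n$, then (7) would become $R(v_n)\le Kt_n$. Inequality (11) would hold for one-point blocks, and $\sum\alpha_n=\infty$ alone would suffice. Every further restriction found below is thus caused by building (2) at $u_n$.

## 4 Necessity of condition (F)

All our examples have $\mathcal B=I$, $q\equiv-1$, no perturbations, and $c(u)=f(u+a)$. Here $a$ is a unit vector and $f$ is a continuous sublinear function with $f\ge\langle a,\cdot\rangle$. By (4), $z^*=-a$. In the variables $U_n=u_n+a$ and $V_n=v_n+a$, the desired limit is $0$, and Algorithm 1 reads

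$$\begin{gathered}\phi_n\in\partial f(U_n),\qquad M_n=P_{\{\langle\phi_n,\cdot\rangle\le0\}}V_n,\\ U_{n+1}=(1-\beta_n)M_n+\beta_na,\qquad V_{n+1}=(1-\lambda_n)V_n+\lambda_nU_{n+1}.\end{gathered}\tag{13}$$

**Theorem 2** *In $\mathbb R^2$, take $a=(1,0)$ and $f(y,w)=\max\{y+|w|,\,10w\}$. Whenever (F) fails, this problem has an unperturbed run for which $u_n\not\to z^*$.*

**Proof** Suppose first that $\sum\alpha_n<\infty$, so that $\Pi=\prod(1-\alpha_n)>0$. Take $u_1=v_0=-2a/\Pi$. The points $-sa$ with $s\ge1$ lie in $\Omega$. Hence $m_n=v_n$ and $v_{n+1}=(1-\alpha_n)v_n$ for all $n$, and $u_n\to-2a\ne z^*$.

Now let $\sum\alpha_n=\infty$, and put

$$S=\{n\ge2:\lambda_{n-1}<\lambda_n\ge\lambda_{n+1}\}.$$

This set contains no two consecutive integers. If $n\ge2$ and $n\notin S$, then $\lambda_n\le\mu_n+\mu_{n+1}$.

Start from $U_1=V_0=a$, and write $V_n=(y_n,w_n)$ and $p_n=y_n+w_n$. Call $n$ *ready* if $U_n$ is a positive multiple of $a$. In that case $\partial f(U_n)=\{1\}\times[-1,1]$. We use three moves, all of which keep $U_n$ and $V_n$ in the convex set $\{0\le w\le y,\ y>0\}$.

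* **Slide.** If $n\in S$ is ready, $\beta_n\le1/2$ and $p_n\ge\beta_n/2$, take $\phi_n=(1,-1)$. Then $M_n=(p_n/2,p_n/2)$ and $U_{n+1}=(x+\beta_n,x)$ with $x\ge\beta_n/8$. Thus $10x\ge2x+\beta_n$, and $(0,10)\in\partial f(U_{n+1})$.
* **Reset.** If step $n-1$ was a slide, take $\phi_n=(0,10)$. Then $M_n=(y_n,0)$, and $n+1$ is ready.
* **Wait.** At any other step, $n$ is ready. Take $\phi_n=(1,w_n/y_n)$. Then $M_n=0$, and $n+1$ is ready.

A slide gives $p_{n+1}=p_n-\alpha_np_n+\alpha_n$. The other moves give $p_{n+1}\ge p_n-\lambda_np_n+\alpha_n$. Every $n\in S$ is ready, so if a large $n\in S$ is not a slide, then $\lambda_np_n\le\alpha_n/2$. Therefore, for all large $n$,

$$p_{n+1}\ge p_n+\tfrac12\alpha_n-(\alpha_n+\mu_n+\mu_{n+1})p_n.\tag{14}$$

Suppose that $U_n\to0$. Since $\sum\lambda_n=\infty$, also $V_n\to0$, and so $\pi_i=\sup_{n\ge i}p_n\to0$. Summing (14) over a block $J\subset[i,\infty)$ gives

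$$\tfrac12\alpha(J)\le\pi_i\big(3+\alpha(J)+2\mu(J)\big).$$

For large $i$ this yields $\alpha(J)\le12\pi_i(1+\mu(J))$, so (F) holds. ∎

**Remark 3** For alternating weights, no choice among subgradients is needed. Take $f(y,w)=y+|w|$ and $U_1=V_0=(1,-1/2)$. Then $|w_n|<y_n$ throughout, and the second coordinate of $U_n$ is negative for odd $n$ and positive for even $n$. So $f$ is differentiable at every $U_n$. Odd steps project onto the line $w=y$, even steps project onto $w=-y$, and (14) holds again.

**Corollary 1** *Condition (F) is necessary and sufficient for all runs to converge strongly to $z^*$ on all finite-dimensional problems. For alternating weights and nonincreasing $\{\beta_n\}$, the same is true for single-constraint problems in arbitrary Hilbert spaces.*

**Proof** Combine Theorem 2 with Theorem 1(a) and (c). ∎

Call the parameters *universal* if all runs converge strongly to $z^*$ on all problems in all Hilbert spaces.

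**Corollary 2** *(i) Nondecreasing weights $\{\xi_n\}$ are universal if and only if $\sum(1-\xi_{n+1})\beta_n=\infty$.*

*(ii) Let the weights be alternating, and let $\{\beta_n\}$ be nonincreasing with $\sum\beta_n=\infty$. Suppose that $\ell=\lim_k(1-\xi_{2k+1})/\beta_{2k}$ exists in $[0,\infty]$. Then the parameters are universal if and only if $\ell=\infty$.*

*(iii) Let $\{\beta_n\}$ be nonincreasing and $\sum\alpha_n=\infty$. Suppose that $\inf_k\mu_{n_k+1}>0$ for indices with gaps $L_k=n_{k+1}-n_k\ge2$. If $L_k\beta_{n_k}\to0$, then (F) holds. If $L_k^2\beta_{n_k}\to0$, then the parameters are universal.*

**Proof** (i) Necessity follows from Theorem 2. For sufficiency, note that $\mu_n=\lambda_n$, and take blocks with $1\le\mu(J_k)\le2$. Then $\lambda(J_k)\le3$ and $\alpha(J_k)\to0$, so (H) holds.

(ii) We have $\sum\alpha_n\ge\sum\beta_{2k+1}=\infty$. If $\ell=\infty$, the blocks $\{2k,2k+1\}$ satisfy (H). If $\ell<\infty$, then $\mu_{2k}=\mu_{2k+1}\le K\alpha_{2k-1}$. Hence $\mu(J)\le K(1+\alpha(J))$ for all $J$, and (F) fails.

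(iii) Apply Lemma 1(ii) and Theorem 1(b) to the blocks $\{n_k,\dots,n_{k+1}-1\}$. ∎

For example, take $\beta_n=1/(n+10)$, as in the classification experiments of [8]. Alternating weights with $\xi_n=1-n^{-p}$ at odd $n$, where $p\ge0$, are universal exactly when $p<1$.

## 5 Sharpness of the gap condition in Hilbert spaces

We now show that the square in Corollary 2(iii) is needed.

**Theorem 3** *Let $\{\beta_n\}$ be nonincreasing, let $\{n\beta_n\}$ be nondecreasing, and let $\omega>0$. There are weights $\xi_n\in[0,1)$ with $\sum\alpha_n=\infty$, and indices $n_j$ with $n_{j+1}\ge n_j+2$, such that*

$$\lambda_{n_j}=\lambda_{n_j+1}=1,\qquad(n_{j+1}-n_j)^2\beta_{n_j}\le\omega,$$

*and the following holds. Some problem in $\ell^2$ with a single Lipschitz convex constraint has an unperturbed run for which $\{u_n\}$ does not converge weakly and $\limsup c(u_n)>0$. These weights satisfy (F), so all runs on finite-dimensional problems converge to $z^*$.*

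The construction uses the fact that $L$ projections can turn a vector through a fixed angle while losing only $O(1/L)$ of its length. This device is known from counterexamples for products of projections [14, 15]. Here the projections cannot be prescribed freely, since each must come from a subgradient of one convex function at $U_n$. We use steps with tiny $\lambda_n$ to place $U_n$ on a suitable kink of that function while $V_n$ hardly moves.

**Proof** Time is divided into epochs starting at $N_1<N_2<\cdots$. In this proof, $o(1)$ denotes a quantity that tends to zero as $N_1\to\infty$, uniformly over the epochs. We take $N_1$ large.

*Step 1: The weights.* Let $\sigma=\sqrt{\omega/3}$. In epoch $k$, put

$$N=N_k,\qquad b=\beta_N,\qquad L=\Big\lfloor\frac{\sigma}{5\sqrt b}\Big\rfloor,\qquad\delta=\frac\pi{4L},\qquad\nu=\nu_k=b^{3/4}.$$

The quantities $\delta$, $Lb$, $b/\nu$ and $\nu/\delta$ are all $o(1)$. So is $L/N$, because $Nb\ge\beta_1$. Also $5\delta^2+b\le\Lambda b$ for some $\Lambda$ depending only on $\omega$. Put

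$$r_*=\min\{1/(80\Lambda),\ \beta_1/200\}.$$

A step is *light* if $\lambda_n=b^2$ and *full* if $\lambda_n=1$. A *cycle* consists of the following $5L-3$ steps, whose names are explained in Step 3.

1. For $i=L-1,\dots,1$: a light landing, a light radial move, and a full lowering to $i\delta$.
2. A full landing, and a full raising to $\delta$.
3. For $i=2,\dots,L$: a light landing, and a full raising to $i\delta$.

An epoch consists of $\lceil N/(5L)\rceil$ cycles, a light landing and a full transfer. For $n<N_1$ put $\lambda_n=\beta_{N_1}^2/N_1$, and put $\xi_1=0$.

We have $N_{k+1}\le3N$, so $b/3\le\beta_n\le b$ for $N\le n\le N_{k+1}$. From $N_1$ on, any three consecutive steps include a full one, and hence $\sum\alpha_n=\infty$.

Let $n_j$ be the times of the full landings. If $L',b'$ belong to the epoch containing $n_{j+1}$, then $n_{j+1}-n_j\le5L'$ and $\beta_{n_j}\le3b'$. This gives the stated gap bound, and (F) follows from Corollary 2(iii).

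*Step 2: The problem.* Work in $\mathbb R\times\ell^2\times\ell^2\cong\ell^2$. Let $a=(1,0,0)$, and let $\{\mathbf e_k\}$ and $\{\mathbf d_n\}$ be the standard bases of the second and third factors. With positive and negative parts taken coordinatewise, define

$$f(y,w,s)=|y|+\sup_k\nu_kw_k^++\|w^-\|+\|s^+\|.$$

This function is sublinear and Lipschitz, and $f\ge\langle a,\cdot\rangle$. So (13) applies.

In epoch $k$, the iterates will have the form

$$U_n=Ya+W\mathbf e_k+s',\qquad V_n=ya+w\mathbf e_k+s,$$

where $Y,W,y,w\ge0$ are scalars and $s,s'$ are combinations of $\mathbf d_1,\dots,\mathbf d_{n-1}$ with nonpositive coefficients. We call the component in the first two factors the *main part*, and write $y=r\sin\theta$, $w=r\cos\theta$.

Consider a vector

$$\phi=p_0a+p_1\mathbf e_k-p_2\mathbf e_{k+1}+p_3\mathbf d_n,$$

where $|p_0|\le1$, $-1\le p_1\le\nu$, $p_2,p_3\in[0,1]$, and $p_2=0$ unless $p_1=\nu$. Then $\langle\phi,\cdot\rangle\le f$. Equality holds at $U_n$ provided that $p_0=1$ if $Y>0$, and $p_1=\nu$ if $W>0$. In that case $\phi\in\partial f(U_n)$.

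*Step 3: The moves.* Assume that

$$r\ge r_*/5,\qquad0\le\theta\le\pi/3,\qquad\text{and, for a landing, }\theta\ge\delta/2.\tag{15}$$

Let $\delta\le\theta'\le\pi/4$ and $\beta'=\beta_n/(1-\beta_n)\le2b$. By Step 2, the following subgradients are available.

| Move | Requirement | $\phi_n$ | Main part of $M_n$ |
|---|---|---|---|
| landing | none | $a+\nu\mathbf e_k+p\,\mathbf d_n$ | $-\beta'a+(w-\nu(y+\beta'))\mathbf e_k$ |
| radial | $Y=0$ | $\nu(\mathbf e_k+\frac ywa)$ | $0$ |
| raising to $\theta'>\theta$ | $Y=0$ | $\nu(\mathbf e_k-\cot\theta'\,a)$ | projection onto the ray of angle $\theta'$ |
| lowering to $\theta'<\theta$ | $W=0$ | $a-\tan\theta'\,\mathbf e_k$ | projection onto the ray of angle $\theta'$ |
| transfer | $Y=0$ | $\nu(\mathbf e_k+\frac y{2w}(a-\mathbf e_{k+1}))$ | $\frac y2(a+\mathbf e_{k+1})$ |

The last four rows follow directly from the formula for projection onto a half-space. For a landing,

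$$M_n=V_n-\frac{y+\nu w}{1+\nu^2+p^2}\,\phi_n.$$

By (15), $8b\le\nu w\le y\le2w$. Since $\nu\le1/4$, it follows that

$$(1+\nu^2)(y+\beta')\le y+\nu w\le2(y+\beta').$$

So some $p\in[0,1]$ makes the coefficient of $\phi_n$ equal to $y+\beta'$, and we choose that $p$.

After a landing, $U_{n+1}$ has $Y=0$ and $W>0$. After a radial move it has $W=0$. Hence the order of moves in Step 1 meets every requirement in the table. All moves preserve the form described in Step 2, and the full transfer replaces $k$ by $k+1$.

*Step 4: The start and the angles.* Take $U_1=V_0=(a+\mathbf e_1)/2$. Every half-space in (13) contains $0$, so $\|U_n\|,\|V_n\|\le1$ and $\|V_{n+1}-V_n\|\le2\lambda_n$.

For $n<N_1$, use $\phi_n=a+\nu_1\mathbf e_1+\mathbf d_n$. During these steps $V_n$ moves by at most $2\beta_{N_1}^2$ in total, and $Y,W$ stay positive. So the first cycle starts with $r\ge1/2$ and $\theta=\pi/4+o(1)\delta$.

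After a raising, a lowering or a transfer, the main part of $V_{n+1}$ lies within $b$ of the target ray. The following light steps move it by at most $4b^2$. As long as $r\ge r_*/5$, its angle therefore stays within $\delta/2$ of that target until the next full step. After a full landing the angle is $0$.

Consequently the angle conditions in (15) hold. Each raising or lowering turns the main part in the required direction, by at most $3\delta/2$. It remains to keep $r\ge r_*/5$.

*Step 5: The radius.* Group each full step of a cycle with the light steps just before it. We claim that the group changes $r$ to a value

$$r'\ge(1-\Lambda b)r-4b^2+\tfrac b3\sin\theta',\tag{16}$$

where $\theta'=0$ for the full landing.

For a raising or lowering, the component along the target ray gives

$$r'\ge(1-b)(r-4b^2)\cos(3\delta/2)+\tfrac b3\sin\theta'.$$

For the full landing, we have $w\ge(1-2\delta^2)r$ and $\nu(y+\beta')\le3\delta^2r$, so $r'\ge(1-b)(1-5\delta^2)r$. Both bounds imply (16).

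A cycle has $2L$ full steps. By (16), the radius never falls more than $o(1)$ below its value at the start of the cycle. By induction on the steps, a cycle starting with $r\ge r_*/4$ can therefore be completed with (15) valid throughout.

At least $L/2$ of its raisings have $\theta'\ge\pi/8$, and hence $\sin\theta'\ge1/3$. So the cycle ends with

$$r_{\rm end}\ge(1-2\Lambda Lb)\Big(r+\frac{Lb}{18}\Big)-8Lb^2\ge(1-2\Lambda Lb)r+\frac{Lb}{20}.$$

Since $2\Lambda r_*\le1/40$, this gives

$$r_{\rm end}\ge\min\{r_*,\ r+Lb/40\}.$$

An epoch has at least $N/(5L)$ cycles, and $Nb/200\ge\beta_1/200\ge r_*$. Its last cycle therefore ends with $r\ge r_*$. The final landing and transfer leave $r\ge r_*/2-o(1)\ge r_*/4$. This completes the induction over the epochs.

Finally, $U_{n+1}=V_{n+1}$ after every full step. Thus $\langle a,U_n\rangle=0$ after each full landing, while $\langle a,U_n\rangle\ge r_*/10$ at the end of each cycle. So $\{u_n\}$ has no weak limit. Since $c(u_n)=f(U_n)\ge\langle a,U_n\rangle$, we also have $\limsup c(u_n)\ge r_*/10$. ∎

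## 6 Conclusion

In finite dimensions, the constant parameter of [8] can be replaced by exactly those sequences in $[0,1]$ that satisfy (F). The minimum of two consecutive weights enters because the half-spaces are built at one point and applied at another.

In Hilbert spaces, we obtained exact conditions for nondecreasing weights and for the alternating cases in Corollaries 1 and 2. We also found a sharp gap condition. For $\beta_n=1/(n+1)$ and $\sum\alpha_n=\infty$, pairs of consecutive full steps may be $o(n)$ apart in finite dimensions. In Hilbert spaces, gaps $o(\sqrt n)$ suffice, and no bound by a positive multiple of $\sqrt n$ does.

Two questions remain open: a characterization of all universal weights, and whether Theorem 1(c) extends to two constraints.
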